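\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\muM}{\mu_{(f,\mathcal{A}_M)}}

\begin{document}

\begin{center}
{\Large\bf Discretization approximation: A short proof of the convergence rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}\noindent{\bf Abstract}\quad In this note we give a short proof of the main theorem of Xiong (2025). The theorem says that a density of bounded Hardy--Krause variation, once discretized on quasi-Monte Carlo points, is recovered in Kolmogorov distance and in moments at the rate of the underlying integration rule. The proof takes two paragraphs. The first applies the assumed integration bound once, to a function whose values at the support points add up to zero. The second is a telescoping sum on a finite grid, and replaces an incorrect estimate in the original argument. No outside theorem is used. The bounds are explicit and hold whenever the discrete distribution is defined. Two examples show that neither coefficient in the Kolmogorov bound can be reduced.

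\vspace{1cm}\noindent{\bf KEY WORDS:} Hardy--Krause variation; importance sampling; Kolmogorov distance; quasi-Monte Carlo.

\section{Introduction}\label{sec:intro}

In this note we revisit the error analysis of discretization approximation (Xiong 2025). Given an unnormalized density $f$, such as a posterior density, the method places masses proportional to $f$ on $M$ well-spread points. It is also known as self-normalized quasi-Monte Carlo importance sampling. Theorem 1 of Xiong (2025) states that the distribution function and the moments of the resulting discrete law converge at the rate with which the points integrate functions of bounded variation.

A proof has two things to deal with. One is the normalization of the masses. The other is that the distribution function involves $f$ truncated to a box, and truncation creates new jumps. Xiong (2025) handles the normalization by expanding a ratio of two perturbed integrals and bounding its denominator from below for large $M$, first for boxes and then again for moments. For the truncation, the integration error of the truncated function is bounded using the variation of $f$ itself. That estimate fails even for constant $f$ (Section \ref{subsec:unif}), although the theorem is true.

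Several earlier results bear on the problem. Gerber and Chopin (2015) gave a convergence result without a rate. The closest work is Dick, Rudolf, and Zhu (2019, Theorem 2), who obtained the Kolmogorov rate for densities with mixed partial derivatives. They rescale each box to the unit hypercube, estimate the discrepancy of the rescaled points, and apply a Koksma--Hlawka inequality there. For nonsmooth $f$, the truncation can be controlled by product inequalities for the variation (Bl\"umlinger and Tichy 1989; Pausinger and Svane 2015). The inequality of Pausinger and Svane is free of the dimension, but it concerns a variation defined through uniform limits of step functions. Its identification with the Hardy--Krause variation requires a monotone decomposition and an approximation theorem (Aistleitner, Pausinger, Svane et al.\ 2017). Related tools include Koksma--Hlawka inequalities for general measures (G\"otz 2002; Aistleitner and Dick 2015), which Del Moral and Gerber (2026) extended in order to study repeated reweighting in the Kolmogorov norm.

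The proof given here needs none of this theory. It uses two elementary devices, both of which are known. The first is centering, a standard way to handle normalized weights (Del Moral 2004); an equivalent splitting opens the proof of Dick, Rudolf, and Zhu (2019). The second is the expansion of a function in indicators of boxes (Owen 2005), together with the fact that two such boxes intersect in a third, which also underlies the product inequality of Pausinger and Svane (2015). Our simplification is to use the expansion on one finite grid at a time. There it is an exact finite identity, and the definition of the variation asks for nothing more. Thus no derivative, rescaling, signed measure, or approximation argument appears, and the coefficients that come out in the Kolmogorov bound are optimal.

Section \ref{sec:method} fixes the notation and states the theorem. Section \ref{sec:ex} gives two examples in which equality holds, and Section \ref{sec:dis} contains closing remarks. The complete proof is in the Appendix.

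\section{Error bounds on the unit hypercube}\label{sec:method}

\subsection{Setting}\label{subsec:set}

Let $f\geqslant0$ be a function on $[0,1]^d$ with $J=\int_{[0,1]^d}f(\bs{x})\,\mathrm{d}\bs{x}\in(0,\infty)$, and let $\mu_f$ be the law with density $f/J$. For support points $\mathcal{A}_M=\{\bs{a}_i\}_{i=1}^M\subset[0,1]^d$, the discretization $\muM$ gives $\bs{a}_i$ the mass
\[
p_i=\frac{f(\bs{a}_i)}{\sum_{j=1}^Mf(\bs{a}_j)},\qquad i=1,\ldots,M.
\]
It is defined as soon as some $f(\bs{a}_i)$ is positive.

We work under the hypotheses of Xiong (2025). With $V$ denoting the Hardy--Krause variation, they are that $V(f)<\infty$ and that
\begin{equation}\label{eb}
\left|\frac1M\sum_{i=1}^Ms(\bs{a}_i)-\int_{[0,1]^d}s(\bs{x})\,\mathrm{d}\bs{x}\right|\leqslant\delta_{M,d}V(s)
\end{equation}
for every integrable $s$, where $\delta_{M,d}>0$.

We recall the definition of $V$. A grid is a set $G=G_1\times\cdots\times G_d$, where each $G_j\subset[0,1]$ is finite and contains $0$ and $1$. For $\bs{y}\in G$, let $\Delta_js(\bs{y})$ be $s(\bs{y})$ minus the value of $s$ at the next grid point in direction $j$, with nothing subtracted if $y_j=1$. Put $\Delta=\Delta_1\cdots\Delta_d$ and $\bs{1}=(1,\ldots,1)$, so that $\Delta s(\bs{1})=s(\bs{1})$. Then
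\begin{equation}\label{hk}
V(s)=\sup_GV_G(s),\qquad V_G(s)=\sum_{\bs{y}\in G,\ \bs{y}\neq\bs{1}}|\Delta s(\bs{y})|.
\end{equation}
This is the usual definition (Niederreiter 1992) written as a single sum. The terms with $\{j:y_j<1\}=u$ form the Vitali sum on the face where the coordinates outside $u$ equal $1$. Since refinement does not decrease Vitali sums, one grid can serve all the faces. Both $V_G$ and $V$ are seminorms, and $V_G(s)$ depends only on the values of $s$ on $G$.

\subsection{Population approximation}\label{subsec:main}

Write $[\bs{0},\bs{x}]=\prod_{j=1}^d[0,x_j]$, and let
\[
d_\mathrm{K}(\nu_1,\nu_2)=\sup_{\bs{x}\in[0,1]^d}\left|\nu_1([\bs{0},\bs{x}])-\nu_2([\bs{0},\bs{x}])\right|
\]
be the Kolmogorov distance. For a vector $\bs{k}=(k_1,\ldots,k_d)$ of nonnegative integers, put $\bs{x}^{\bs{k}}=x_1^{k_1}\cdots x_d^{k_d}$, $E_{\bs{k}}(\nu)=\int\bs{x}^{\bs{k}}\,\mathrm{d}\nu$, and $f_{\bs{k}}(\bs{x})=\bs{x}^{\bs{k}}f(\bs{x})$.

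\begin{theorem}\label{th:main}
Suppose that $V(f)<\infty$, that \eqref{eb} holds, and that $f(\bs{a}_i)>0$ for some $i$. Then
\begin{equation}\label{kol}
d_\mathrm{K}(\muM,\ \mu_f)\leqslant\frac{2V(f)+f(\bs{1})}{J}\,\delta_{M,d}.
\end{equation}
For every $\bs{k}$ with $V(f_{\bs{k}})<\infty$,
\begin{equation}\label{mom}
\left|E_{\bs{k}}(\muM)-E_{\bs{k}}(\mu_f)\right|\leqslant\frac{V(f)+V(f_{\bs{k}})}{J}\,\delta_{M,d}.
\end{equation}
\end{theorem}

Theorem 1 of Xiong (2025) assumes $\delta_{M,d}\to0$ and asserts bounds $C\delta_{M,d}$ and $\tilde C\delta_{M,d}$ for all large $M$. It follows in full. Indeed, if $f$ vanished at every support point, then \eqref{eb} with $s=f$ would give $J\leqslant\delta_{M,d}V(f)$, which is false for large $M$. The constants in \eqref{kol} and \eqref{mom} contain neither $M$ nor any factor in $d$. As in the original theorem they depend on $f$, and Section \ref{subsec:step} shows that the constant in \eqref{kol} must do so.

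\section{Examples}\label{sec:ex}

In both examples $d=1$ and $a_i=(2i-1)/(2M)$. These points have star discrepancy $1/(2M)$, so Koksma's inequality (Niederreiter 1992, Chapter 2) gives \eqref{eb} with $\delta_{M,1}=1/(2M)$.

\subsection{The uniform density}\label{subsec:unif}

Let $f\equiv1$, so that $V(f)=0$ and $f(1)=J=1$. At $x=a_1$ the two distribution functions equal $1/M$ and $1/(2M)$. Their difference is $\delta_{M,1}$, and \eqref{kol} is an equality.

The same difference is the integration error of $f$ truncated to $[0,a_1]$. The proof in Xiong (2025) bounds this error by $\delta_{M,1}V(f)$ and arrives at $C=2V(f)/J$. Both quantities vanish here, so the truncation does need an argument of its own.

\subsection{A step density}\label{subsec:step}

Fix a positive integer $L$, put $b=1/(2L)$, and let $f$ be the indicator of $[0,b)$. Then $V(f)=1$, $f(1)=0$, and $J=b$. Take $M=(2m+1)L$ with any integer $m\geqslant1$. Since $a_{m+1}=b$, all the discrete mass lies on $a_1,\ldots,a_m$. At $x=a_m=b-1/M$ the distribution functions differ by
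\[
1-\frac{b-1/M}{b}=\frac{2}{J}\,\delta_{M,1}=4L\,\delta_{M,1},
\]
and \eqref{kol} is again an equality. As $L$ is arbitrary, no single constant serves all $f$.

By the two examples, a general bound of the form $\{\alpha V(f)+\beta f(\bs{1})\}\delta_{M,d}/J$ requires $\alpha\geqslant2$ and $\beta\geqslant1$, even if it is claimed only for large $M$.

\section{Discussion}\label{sec:dis}

We have derived the convergence rate of discretization approximation from the hypothesis \eqref{eb} and the definition \eqref{hk} alone. The density need not be continuous or bounded away from zero.

The expansion \eqref{exp} in the Appendix has two further consequences. First, on a grid containing $\bs{z}$ it gives $|f(\bs{z})-f(\bs{1})|\leqslant V(f)$, and integration over $\bs{z}$ yields $f(\bs{1})\leqslant J+V(f)$. The constant in \eqref{kol} is therefore at most $1+3V(f)/J$, which depends on $f$ through the same ratio as the constant in Xiong (2025).

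Second, the assumption $V(f_{\bs{k}})<\infty$ holds automatically, as is also known from Bl\"umlinger and Tichy (1989). The monomial $g(\bs{x})=\bs{x}^{\bs{k}}$ satisfies $\sum_{\bs{y}\in G}|\Delta g(\bs{y})|=2^r$ on every grid, where $r$ counts the nonzero entries of $\bs{k}$. Expanding $g$ as in \eqref{exp}, multiplying by $f$, and applying \eqref{cut} to each term gives $V(f_{\bs{k}})\leqslant2^r\{V(f)+f(\bs{1})\}$.

\section*{Appendix}

\emph{Proof of Theorem \ref{th:main}}\quad Let $g:[0,1]^d\to[0,1]$ be measurable, and put $t=\sum_ip_ig(\bs{a}_i)\in[0,1]$. The function $s=fg-tf$ has $\sum_is(\bs{a}_i)=0$, and its integral is $J(\int g\,\mathrm{d}\mu_f-t)$. So \eqref{eb} gives
\begin{equation}\label{key}
J\left|\int g\,\mathrm{d}\muM-\int g\,\mathrm{d}\mu_f\right|\leqslant\delta_{M,d}V(s)\leqslant\delta_{M,d}\{V(fg)+V(f)\}.
\end{equation}
With $g(\bs{x})=\bs{x}^{\bs{k}}$ this is \eqref{mom}.

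Now let $I_{\bs{x}}$ be the indicator of $[\bs{0},\bs{x}]$, and fix a grid $G$. For every $\bs{x}$ we have $V_G(I_{\bs{x}})\leqslant1$, because $\Delta I_{\bs{x}}$ is $1$ at the largest grid point of $[\bs{0},\bs{x}]$ and $0$ elsewhere. Telescoping in each coordinate shows that the value of $f$ at $\bs{z}\in G$ is the sum of $\Delta f(\bs{y})$ over the grid points $\bs{y}\geqslant\bs{z}$, that is,
\begin{equation}\label{exp}
f=\sum_{\bs{y}\in G}\Delta f(\bs{y})\,I_{\bs{y}}\quad\text{on }G.
\end{equation}
Multiply by $I_{\bs{x}}$. Since $I_{\bs{y}}I_{\bs{x}}=I_{\min(\bs{x},\bs{y})}$, with the minimum taken coordinatewise, the triangle inequality gives
\begin{equation}\label{cut}
V_G(fI_{\bs{x}})\leqslant\sum_{\bs{y}\in G}|\Delta f(\bs{y})|\leqslant V(f)+f(\bs{1}).
\end{equation}
As $G$ is arbitrary, $V(fI_{\bs{x}})$ obeys the same bound, and \eqref{key} with $g=I_{\bs{x}}$ yields \eqref{kol}.\qed

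\vspace{1cm}\noindent{\Large\bf References}

\begin{description}
\footnotesize

\item
Aistleitner, C. and Dick, J. (2015), Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality, \textit{Acta Arithmetica}, 167, 143--171.

\item
Aistleitner, C., Pausinger, F., Svane, A. M., and Tichy, R. F. (2017), On functions of bounded variation, \textit{Mathematical Proceedings of the Cambridge Philosophical Society}, 162, 405--418.

\item
Bl\"umlinger, M. and Tichy, R. F. (1989), Topological algebras of functions of bounded variation I, \textit{Manuscripta Mathematica}, 65, 245--255.

\item
Del Moral, P. (2004), \textit{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}, Springer, New York.

\item
Del Moral, P. and Gerber, M. (2026), A perturbation theory for Feynman--Kac models and their particle interpretations, arXiv:2610.21587.

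\item
Dick, J., Rudolf, D., and Zhu, H. (2019), A weighted discrepancy bound of quasi-Monte Carlo importance sampling, \textit{Statistics \& Probability Letters}, 149, 100--106.

\item
Gerber, M. and Chopin, N. (2015), Sequential quasi Monte Carlo, \textit{Journal of the Royal Statistical Society, Series B}, 77, 509--579.

\item
G\"otz, M. (2002), Discrepancy and the error in integration, \textit{Monatshefte f\"ur Mathematik}, 136, 99--121.

\item
Niederreiter, H. (1992), \textit{Random Number Generation and Quasi-Monte Carlo Methods}, SIAM, Philadelphia.

\item
Owen, A. B. (2005), Multidimensional variation for quasi-Monte Carlo, in \textit{Contemporary Multivariate Analysis and Design of Experiments}, World Scientific, 49--74.

\item
Pausinger, F. and Svane, A. M. (2015), A Koksma--Hlawka inequality for general discrepancy systems, \textit{Journal of Complexity}, 31, 773--797.

\item
Xiong, S. (2025), Discretization approximation: An alternative to Monte Carlo in Bayesian computation, arXiv:2512.11475.

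\end{description}

\end{document}
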